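# Minimax Estimation and Selection of Well-Conditioned Realized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the inverse integrated covariance matrix of $n$ assets, and its partial correlation network, can be estimated from asynchronous prices observed at frequency $m$ with independent Gaussian noise. The drift and the spectrum of the spot covariance are bounded, the integrated covariance is well conditioned, and volatility may depend on past prices. The network has degree at most $d\le n^\gamma$, with $\gamma<1/2$, and the rows of the inverse have $\ell_1$ norm at most $L$, with $2\le L\lesssim\sqrt d$. For large $n$ and $m\gtrsim L^4\log^2n$, the minimax entrywise error is of order

$$\frac{L^{3/4}\sqrt{\log n}}{m^{1/4}}+\min\left\{\frac{d\log n}{m^{1/2}},\frac{L\sqrt{\log n}}{m^{1/4}}\right\}.$$

If all links have size at least $\mu$, for small $\mu$, the sample size needed for exact selection is of order $\min(L,1/\mu)^3\mu^{-4}\log^2n$. Both bounds are attained by convex programming, without an irrepresentability condition. The factor $L^{3/4}$ is due to leverage: it disappears when drift and volatility are exogenous.

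**Keywords:** Networks, Realized Covariance, Leverage, Minimax Rates

**JEL:** C13, C14, C55, C58

## 1 Introduction

The inverse of the integrated covariance matrix determines minimum variance portfolios, and its nonzero entries define the network of partial correlations among daily returns. Brownlees, Nualart, and Sun (2018) estimate this matrix by applying the graphical lasso to a realized covariance estimator. Their main theorem gives an entrywise error bound and sign consistency. It builds on Ravikumar, Wainwright, Raskutti, and Yu (2011) and inherits their irrepresentability condition. For a network of degree $d$, it requires a sample size $m$ of order at least $d^2$ without microstructure noise, and at least $d^4$ with noise.

Irrepresentability can be avoided. Koike (2020) does so for a weighted graphical lasso, with operator norm rates governed by the total number of links. Cai, Hu, Li, and Zheng (2020) and Kim and Oh (2024) apply the CLIME estimator of Cai, Liu, and Luo (2011) to high frequency data. Let $L$ bound the $\ell_1$ norms of the rows of the inverse. Given an entrywise optimal covariance estimator, such as that of Tao, Wang, and Zhou (2013), CLIME has entrywise error of order $L^2m^{-1/4}\sqrt{\log n}$ under noise. This is the best such bound that we know of for general volatility without irrepresentability.

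For independent Gaussian samples much more is known: Ren, Sun, Zhang, and Zhou (2015) obtain the optimal entrywise rate, and it does not involve $L$. Their argument does not carry over to high frequency data. Under leverage, by which we mean any dependence of volatility on past prices, the target is random and depends on the errors made in estimating it. Koike (2020) points out this difficulty and treats it with Malliavin calculus.

In this work we show that the difficulty is intrinsic, and we determine its cost up to constants. We assume a bounded drift, a spot covariance with bounded spectrum, and a well-conditioned integrated covariance. The noise is independent and Gaussian. We construct an estimator that replaces the factor $L^2$ by $L^{3/4}$, apart from an additive term that is already present under constant volatility. It needs only $m\gtrsim L^4\log^2n$, which holds whenever $m\gtrsim d^2\log^2n$. We then prove matching lower bounds, for estimation and for selection, when $d\le n^\gamma$ with $\gamma<1/2$. For synchronous prices without noise, the optimal factor is $L$.

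Several ingredients are borrowed. The estimator combines pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter 2009), a conic variant of CLIME in the spirit of Belloni, Rosenbaum, and Tsybakov (2017), and the one-step correction of Janková and van de Geer (2015). The exponent $3/4$ comes from computing the correction with shorter windows than usual. The lower bounds use a spectral representation of noisy prices (Gloter and Jacod 2001; Tao et al. 2013), sparse mixtures as in Ren et al. (2015), and a form of the planting argument of Achlioptas and Coja-Oghlan (2008). Feedback is also known to inflate the error of a single coefficient in adaptive linear regression (Khamaru et al. 2021; Lin et al. 2023).

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. Section 4 treats exogenous volatility and a weaker condition on the spot covariance. Section 5 concludes, and the proofs are in the appendix.

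## 2 Methodology

We write $|v|_p$ for vector norms and $e_i$ for the coordinate vectors. For a matrix, $\|U\|_\infty$ is the largest absolute entry, and $\|U\|_{op}$ and $\|U\|_F$ are the operator and Frobenius norms. Throughout, $n\ge3$, $\ell=\log n$, and $\kappa\ge2$ is a fixed constant.

### 2.1 Model

The efficient log-prices of the $n$ assets follow

$$y(t)=\int_0^tb(u)\,du+\int_0^t\Theta(u)\,dB(u),\qquad t\in[0,1].$$

Here $B$ is an $n$-dimensional $(\mathcal F_t)$-Brownian motion, $b$ and $\Theta$ are predictable, and $\Theta$ is càdlàg. Put

$$\Sigma(t)=\Theta(t)\Theta(t)',\qquad \Sigma^*=\int_0^1\Sigma(t)\,dt,\qquad K^*=(\Sigma^*)^{-1}=(k^*_{ij}).$$

The columns of $K^*$ are $K_1,\dots,K_n$, and the network has edge set $\mathcal E=\{(i,j):i\ne j,\ k^*_{ij}\ne0\}$. All these objects may be random.

**Assumption 1.** Almost surely, $|b(t)|_\infty\le\kappa$ and $\Sigma(t)\preceq\kappa I$ for all $t$, and $\Sigma^*\succeq\kappa^{-1}I$.

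**Assumption 2.** Almost surely, the network has maximum degree at most $d$, and $\max_i|K_i|_1\le L$.

Since $|K_i|_1\le\kappa\sqrt{d+1}$, we always take $1\le d\le n$ and $1\le L\le2\kappa\sqrt d$. Let $\mathcal P(d,L)$ be the class of laws satisfying both assumptions. Let $\mathcal P(d,L,\mu)$ be the subclass in which, almost surely, $|k^*_{ij}|\ge\mu$ for all $(i,j)\in\mathcal E$.

We consider two sampling designs, both with deterministic times.

* **Design F (frictionless).** The vector $y$ is observed on a common grid $0=t_0<t_1<\dots$ that ends at $1$ and has gaps at most $\kappa/m$. We set $N=m$ and $\alpha=1$.
* **Design M (microstructure).** Each asset has its own grid, whose gaps, including those to $0$ and $1$, are at most $\kappa/m$. On it we observe $x_i(t)=y_i(t)+u_i(t)$. The errors $u_i(t)\sim N(0,\eta_i^2)$ are independent of each other and of $\mathcal F_1$, with unknown $\eta_i^2\le\kappa$. We set $N=\sqrt m$ and $\alpha=3/4$.

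### 2.2 Estimation

The procedure uses two covariance estimators, $\widehat\Sigma_1$ and $\widehat\Sigma_2$. In Design F both are the realized covariance, the sum of the outer products of the observed returns. In Design M we split the ticks of each asset into an odd and an even subsample and use the following construction.

**Pre-averaged Covariance Estimator.** For an integer $J$ and $k=2,\dots,J-2$, let

$$\phi_k(t)=\cos\big(\pi(Jt-k)/2\big)\,\mathbf 1\{|Jt-k|\le1\}.$$

Let $z_0<\dots<z_{m_i}$ be the times of asset $i$ in the subsample, and let $\Delta_px_i=x_i(z_p)-x_i(z_{p-1})$. Define

$$\bar x_{ik}=\sum_{p=1}^{m_i}\phi_k(z_p)\Delta_px_i,\qquad \omega_i=\sum_{k}\sum_{p=1}^{m_i}\big(\phi_k(z_p)-\phi_k(z_{p-1})\big)^2,\qquad \hat\eta_i^2=\frac1{2m_i}\sum_{p=1}^{m_i}(\Delta_px_i)^2.$$

With $\bar x_k=(\bar x_{ik})_{i\le n}$, the estimator is $\overline\Sigma(J)=\sum_k\bar x_k\bar x_k'-\operatorname{diag}(\omega_i\hat\eta_i^2)$.

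**Corrected Realized Network Estimator.** Let $J(s)=\lceil s^{1/4}\sqrt m\rceil$ and $\lambda>0$.

1. In Design M, let $\widehat\Sigma_1=\overline\Sigma(J(1))$, computed from the odd ticks. For each $i$, obtain $\hat v_i$ by minimizing $R$ over $(v,R,w_1,w_2)$ subject to
$$|v|_1\le R,\qquad\widehat\Sigma_1v-e_i=w_1+w_2,\qquad|w_1|_\infty\le\lambda,\qquad|w_2|_2\le\lambda R.\tag{1}$$
Ties are broken by the smallest $|v|_2$.
2. Let $\hat s=\max\{1,\lceil\max_i|\hat v_i|_1^2\rceil\}$. In Design M, let $\widehat\Sigma_2=\overline\Sigma(J(\hat s))$, computed from the even ticks.
3. Define $\widetilde K=(\tilde k_{ij})$ by
$$\tilde k_{ij}=e_j'\hat v_i+e_i'\hat v_j-\hat v_i'\widehat\Sigma_2\hat v_j.\tag{2}$$

For selection we use $\hat k_{ij}=\tilde k_{ij}\mathbf 1\{|\tilde k_{ij}|\ge\mu/2\}$.

Problem (1) is a feasible second-order cone program, even if $\widehat\Sigma_1$ is indefinite. The estimator $\widetilde K$ uses neither $d$ nor $L$. If positive definiteness is wanted, projecting $\widetilde K$ onto $\{K\succeq\kappa^{-1}I\}$ in the norm $\|\cdot\|_\infty$ at most doubles the error.

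## 3 Theory

Define

$$\rho=\min\left\{\frac{d\ell}N,\ L\sqrt{\frac\ell N}\right\},\qquad r=L^\alpha\sqrt{\frac\ell N}+\rho,\qquad L_\mu=\min(L,1/\mu).$$

The first theorem gives (a) the rate of convergence and (b) a sample size sufficient for selection.

**Theorem 1.** *Fix $\tau\ge1$ and let $\lambda=C_0\sqrt{\ell/N}$, where $C_0\ge1$ is large enough in terms of $(\kappa,\tau)$. There are $c,C>0$, depending only on $(\kappa,\tau,C_0)$, such that the following hold in both designs.*

*(a) If $L^2\ell\le cN$, then for every $P\in\mathcal P(d,L)$,*
$$P\big(\|\widetilde K-K^*\|_\infty\le Cr\big)\ge1-n^{-\tau}.$$

*(b) If $0<\mu\le1$ and $N\ge CL_\mu^{2\alpha}\ell/\mu^2$, then for every $P\in\mathcal P(d,L,\mu)$,*
$$P\big(\operatorname{sign}\hat k_{ij}=\operatorname{sign}k^*_{ij}\text{ for all }i\ne j\big)\ge1-n^{-\tau}.$$

The second theorem shows that neither part can be improved, even for regular synchronous observations.

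**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Suppose that all assets are observed at the times $p/m$, $p=0,\dots,m$, with $\eta_i=1$ in Design M. Let $n\ge n_0(\gamma)$, $2\le d\le n^\gamma$ and $2\le L\le2\kappa\sqrt d$. There is $c=c(\kappa,\gamma)>0$ such that the following hold in both designs.*

*(a) Every estimator $\check K$ satisfies*
$$\sup_{P\in\mathcal P(d,L)}P\big(\|\check K-K^*\|_\infty\ge c\min(r,1)\big)\ge1/3.$$

*(b) If $0<\mu\le1/400$ and $N\le cL_\mu^{2\alpha}\ell/\mu^2$, every estimator $\check{\mathcal E}$ satisfies*
$$\sup_{P\in\mathcal P(d,L,\mu)}P\big(\check{\mathcal E}\ne\mathcal E\big)\ge3/4.$$

To see the role of sparsity, take $L=2\kappa\sqrt d$, so that only the degree is restricted, and take $\mu\le d^{-1/2}$. Under the conditions of the two theorems, the optimal orders are as follows.

| | Entrywise error | Sample size $m$ for selection |
|---|---|---|
| Design F | $\sqrt{d\log n/m}$ | $d\,\mu^{-2}\log n$ |
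| Design M | $d^{3/8}m^{-1/4}\sqrt{\log n}+d\,m^{-1/2}\log n$ | $d^{3/2}\mu^{-4}\log^2n$ |

In Design M, the CLIME bound gives the error $d\,m^{-1/4}\sqrt{\log n}$ and, after thresholding, the sample size $d^4\mu^{-4}\log^2n$.

The sample size condition in Theorem 1(a) is also sharp. With $x=L\sqrt{\ell/N}$ we have $\min\{x^2/(4\kappa^2),x\}\le r\le2x$. In the setting of Theorem 2, uniformly consistent estimation is therefore possible if and only if $L^2\ell/N\to0$.

Up to logarithms, the bound of Brownlees et al. (2018) for the realized kernel is $C_{\Gamma^*}m^{-1/4}$. Here $C_{\Gamma^*}$ is the largest absolute row sum of the inverse of $\Sigma^*\otimes\Sigma^*$ or, as in Ravikumar et al. (2011), of the inverse of its block on the support of $K^*$. Let $C_{\Sigma^*}$ be the largest absolute row sum of $\Sigma^*$. Under either definition, the identity $\Sigma^*(K_ie_i')\Sigma^*=e_ie_i'\Sigma^*$ gives $|K_i|_1\le C_{\Gamma^*}C_{\Sigma^*}$. When these two constants are bounded, as in their discussion, $L$ can thus be taken bounded. Theorem 1(a) then gives the rate $m^{-1/4}\sqrt{\log n}$ as soon as $m\gtrsim\log^2n$, whatever the degree. Our spectral bound on $\Sigma(t)$ is stronger than their entrywise bound, and Section 4.2 relaxes it.

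The exponent $3/4$ results from a trade-off. The vectors $\hat v_i$ depend on the efficient price, so its contribution to the error in (2) must be bounded uniformly over directions. With $J$ windows this costs $L\sqrt{\ell/J}$. The noise in the even ticks is independent of the $\hat v_i$ and costs only $J^{3/2}\sqrt\ell/m$. The two terms balance at $J\asymp\sqrt{Lm}$.

## 4 Extensions

### 4.1 Exogenous Volatility

Let $\mathcal P_0(d,L)\subset\mathcal P(d,L)$ consist of the laws under which the paths of $b$ and $\Theta$ are $\mathcal F_0$-measurable. After an enlargement of the filtration, this covers all coefficients that are independent of $B$. Put $r_0=\sqrt{\ell/N}+\rho$.

**Theorem 3.** *Use $\widehat\Sigma_2=\widehat\Sigma_1$ in (2). Then Theorem 1(a) holds with $\mathcal P_0(d,L)$ and $r_0$ in place of $\mathcal P(d,L)$ and $r$. Theorem 2(a) holds with the same replacements.*

Thus the factor $L^\alpha$ is exactly the cost of feedback from prices to the coefficients. The two terms in $\rho$ have counterparts for independent samples in Ren et al. (2015) and Cai, Liu, and Zhou (2016).

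### 4.2 Bounded Spot Variances

The next result requires only that the diagonal of the spot covariance be bounded.

**Theorem 4.** *In Assumption 1, replace $\Sigma(t)\preceq\kappa I$ by $\max_i\Sigma_{ii}(t)\le\kappa$ and $\Sigma^*\preceq\kappa I$, and keep Assumption 2. Replace the constraints (1) by $|v|_1\le R$ and $|\widehat\Sigma_1v-e_i|_\infty\le\lambda R$, and replace $J(\hat s)$ by $J(\hat s^2)$. With $\lambda$ and constants as in Theorem 1, if $L^4\ell\le cN$, then with probability at least $1-n^{-\tau}$,*

$$\|\widetilde K-K^*\|_\infty\le C\left(L^{2\alpha}\sqrt{\frac\ell N}+\min\left\{\frac{dL^2\ell}N,\ L^2\sqrt{\frac\ell N}\right\}\right).$$

This bound never exceeds the order of the CLIME bound. Under noise it replaces $L^2$ by $L^{3/2}$ once $N\ge d^2L\ell$. We do not claim that it is optimal.

## 5 Conclusions

For sparse, well-conditioned networks with bounded spot covariance, we have found the minimax entrywise rate and the sample size needed for exact selection. Both are attained by convex programming without irrepresentability. Leverage multiplies the parametric term of the rate by $L$ without noise and by $L^{3/4}$ under independent Gaussian noise. Price jumps, dependent noise and endogenous trading times are not covered.

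## A Technical Appendix

### A.1 Upper bounds

The constants $c$ and $C$ may change from line to line. "With high probability" means with probability at least $1-n^{-\tau'}$, where $\tau'$ can be made as large as needed by enlarging $C$. We intersect at most $Cn^2$ such events. The conditions of the upper bounds imply $N\ge1/c$, so $m$ may be assumed large.

In Design M, fix one subsample. Its gaps are at most $h=2\kappa/m$. Call $J$ *admissible* if $\sqrt m\le J\le2m^{5/8}$. Then $J\ge4$ and $Jh\le1$. The value $J(s)$ is admissible for $1\le s\le N$.

Let $\Phi_k(t)$ be the diagonal matrix whose $i$th entry is $\phi_k(z_p)$ on $(z_{p-1},z_p]$ and zero outside $(z_0,z_{m_i}]$, where the $z_p$ are the times of asset $i$. Every $\phi_k$ vanishes on $[0,h]\cup[1-h,1]$ and is $\pi J/2$-Lipschitz. Hence

$$\|\Phi_k(t)-\phi_k(t)I\|_{op}\le\pi Jh/2.\tag{3}$$

Moreover, $\Phi_k$ vanishes outside $I_k=((k-2)/J,(k+1)/J]$. Write $\bar x_k=\bar y_k+\bar u_k$, with $\bar y_k=\int\Phi_k\,dy$. Then $\overline\Sigma(J)=\Sigma^\circ+W+H$, where

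$$\Sigma^\circ=\sum_k\bar y_k\bar y_k',\qquad W=\sum_k(\bar y_k\bar u_k'+\bar u_k\bar y_k'+\bar u_k\bar u_k')-\operatorname{diag}(\omega_i\eta_i^2),\qquad H=\operatorname{diag}\big(\omega_i(\eta_i^2-\hat\eta_i^2)\big).$$

In Design F the only admissible value is $J=m$. There we put $I_k=(t_{k-1},t_k]$, $\Phi_k=\mathbf 1_{I_k}I$ and $W=H=0$.

For a symmetric matrix $U$ and an integer $s\ge1$, let $\|U\|_{[s]}$ be the supremum of $|v'Uv|$ over unit vectors with at most $2s$ nonzero entries. Taking a $1/4$-net on each support gives a set $\mathcal N_s$ of at most $(9n)^{2s}\le n^{6s}$ such vectors, with

$$\|U\|_{[s]}\le2\max_{v\in\mathcal N_s}|v'Uv|.\tag{4}$$

Also, for all vectors $v,w$,

$$|v'Uw|\le\|U\|_{[s]}\big(|v|_2+|v|_1/\sqrt s\big)\big(|w|_2+|w|_1/\sqrt s\big).\tag{5}$$

This is a standard device (cf. Loh and Wainwright 2012). To prove it, split $v$ and $w$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks of $v$ sum to at most $|v|_2+|v|_1/\sqrt s$, and any two blocks together occupy at most $2s$ coordinates.

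**Lemma 1.** *Let $I_k\subset[0,1]$ be intervals of length at most $C/J$ that split into three families of disjoint intervals. Let $f_k$ be predictable, vanish outside $I_k$, and satisfy $|f_k|_2\le C$. For $x>0$, with probability at least $1-6e^{-x}$,*

$$\left|\sum_k\left[\Big(\int f_k'\,dB\Big)^2-\int|f_k|_2^2\,dt\right]\right|\le C\left(\sqrt{x/J}+x/J\right).$$

*Proof.* Let $\xi_k$ be the $k$th summand, and condition on the past at the left endpoint of $I_k$. Then $\xi_k$ is centered. By the exponential martingale inequality, $\int f_k'\,dB$ is sub-Gaussian with variance proxy $C|I_k|$. Thus the $p$th conditional absolute moment of $\xi_k$ is at most $p!(C|I_k|)^p$, and the conditional expectation of $e^{z\xi_k}$ is at most $\exp(Cz^2|I_k|^2)$ for $|z|\le cJ$. Within each family, $\sum_k|I_k|^2\le C/J$. Iterated conditioning and Chernoff's bound, applied to each family, give the claim. ∎

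**Lemma 2.** *If $J$ is admissible and $s\ell\le N$, then $\|\Sigma^\circ-\Sigma^*\|_{[s]}\le C\sqrt{s\ell/J}$ with high probability.*

*Proof.* Write $\bar y_k=M_k+D_k$, with $M_k=\int\Phi_k\Theta\,dB$ and $D_k=\int\Phi_kb\,dt$. Let $\Sigma^\Phi=\sum_k\int\Phi_k\Sigma\Phi_k\,dt$. Apply Lemma 1 to $f_k=\Theta'\Phi_kv$ for each $v\in\mathcal N_s$, with $x=Cs\ell$. By (4), with high probability,

$$\Big\|\sum_kM_kM_k'-\Sigma^\Phi\Big\|_{[s]}\le C\sqrt{s\ell/J}.$$

In Design F, $\Sigma^\Phi=\Sigma^*$. In Design M, $\sum_k\phi_k^2\le1$, with equality on $[2/J,1-2/J]$, and each $t$ lies in at most three of the $I_k$. By (3) and admissibility,

$$|v'(\Sigma^\Phi-\Sigma^*)v|\le C(J/m+1/J)|v|_2^2\le CJ^{-1/2}|v|_2^2.\tag{6}$$

For the drift we have

$$|v'D_k|\le\kappa|v|_1|I_k|,\qquad\sum_k(v'D_k)^2\le C|v|_1^2/J.\tag{7}$$

For a unit vector $v$ with at most $2s$ nonzero entries, the last sum is at most $Cs/J$, and the preceding bounds give $\sum_k(v'M_k)^2\le C$. By the Cauchy–Schwarz inequality, the cross term is at most $C\sqrt{s/J}$. ∎

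**Lemma 3.** *Consider Design M.*

*(a) Let $\mathcal G\supset\mathcal F_1$ be independent of the noise in the subsample. Let the vector $v$ and the admissible integer $J$ be $\mathcal G$-measurable. For $x>0$, with conditional probability at least $1-4e^{-x}$,*
$$|v'Wv|\le C\frac Jm\big(\sqrt{Jx}+x\big)\big(|v|_2^2+v'\Sigma^\circ v\big).$$

*(b) With high probability, $\|H\|_{op}\le CJ^{3/2}\sqrt\ell/m$ for all admissible $J$.*

*Proof.* We use the inequality of Laurent and Massart (2000): if $Z\sim N(0,V)$, then with probability at least $1-2e^{-x}$,

$$\big||Z|_2^2-\operatorname{tr}V\big|\le2\|V\|_F\sqrt x+2\|V\|_{op}x.\tag{8}$$

(a) Summation by parts gives $\bar u_{ik}=-\sum_{p=0}^{m_i-1}(G_i)_{kp}u_i(z_p)$, where $(G_i)_{kp}=\phi_k(z_{p+1})-\phi_k(z_p)$. The absolute row sums of $G_i$ are at most $2$, and its absolute column sums are at most $\pi Jh$. Therefore

$$\|G_i\|_{op}^2\le CJ/m,\qquad\omega_i=\|G_i\|_F^2\le CJ^2/m.$$

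Given $\mathcal G$, the vector $Z=(v'\bar u_k)_k$ is centered Gaussian, has dimension at most $J$, and has covariance $V=\sum_iv_i^2\eta_i^2G_iG_i'$. In particular $\|V\|_{op}\le C|v|_2^2J/m$. Now

$$v'Wv=|Z|_2^2-\operatorname{tr}V+2\sum_k(v'\bar y_k)Z_k.$$

The first difference is bounded by (8). The last sum is conditionally Gaussian with variance at most $\|V\|_{op}\,v'\Sigma^\circ v$. Since $\sqrt{J/m}\le J^{3/2}/m$, the claim follows.

(b) We have $m_i\ge cm$. Lemma 1, applied to the sampling intervals, and the bound on the drift give $\sum_p(\Delta_py_i)^2\le C$ with high probability. The vector $(\Delta_pu_i)_p$ has a covariance matrix of operator norm at most $4\kappa$. By (8), with high probability,

$$\Big|\sum_p(\Delta_pu_i)^2-2m_i\eta_i^2\Big|\le C\sqrt{m_i\ell}.$$

By the Cauchy–Schwarz inequality, $|\sum_p\Delta_py_i\,\Delta_pu_i|\le C\sqrt{m_i}$. Hence $|\hat\eta_i^2-\eta_i^2|\le C\sqrt{\ell/m}$. Multiply by $\omega_i$ and use $J\le m$. ∎

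**Proof of Theorem 1.** We first prove (a), in three steps. Let $\bar s=\lceil L^2\rceil$ and $E=\widehat\Sigma_1-\Sigma^*$.

*Step 1: the true columns are feasible.* With high probability,

$$\|E\|_{[s]}\le C_1\sqrt{s\ell/N}\qquad\text{for all }s\le\bar s,\tag{9}$$

where $C_1=C_1(\kappa,\tau)$. In Design F this is Lemma 2. In Design M, Lemma 2 also gives $v'\Sigma^\circ v\le C$ on $\mathcal N_s$. We then add the bound on $W$ from (4) and Lemma 3(a) with $x=Cs\ell$, and the bound on $H$ from Lemma 3(b). These have the required order because $J(1)^{3/2}/m\le CN^{-1/2}$.

Let $s_i=\lceil|K_i|_1^2\rceil\le\bar s$. Since $|K_i|_1\ge k^*_{ii}\ge1/\kappa$, we have $\sqrt{s_i}\le C|K_i|_1$. Also $|K_i|_2\le\kappa$. If $C_0$ is large enough, (5) and (9) with $s=s_i$ give

$$|w'EK_i|\le\lambda\big(|w|_1+|K_i|_1|w|_2\big)\qquad\text{for all }w.$$

The right side is the support function of the compact convex set $\{w_1+w_2:|w_1|_\infty\le\lambda,\ |w_2|_2\le\lambda|K_i|_1\}$. This set therefore contains $EK_i=\widehat\Sigma_1K_i-e_i$. So $K_i$ is feasible in (1) with $R=|K_i|_1$, and $|\hat v_i|_1\le|K_i|_1\le L$.

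*Step 2: the error of $\hat v_i$.* Put $\delta=\delta_i=\hat v_i-K_i$ and $|w|_*=L|w|_2+|w|_1$. Because $|\hat v_i|_1\le|K_i|_1$, the $\ell_1$ mass of $\delta$ off the support of $K_i$ is at most its mass on that support. Hence

$$|\delta|_1\le2\min\big(L,\sqrt{d+1}\,|\delta|_2\big).\tag{10}$$

By (5) and (9) with $s=\bar s$,

$$|v'Ew|\le C\lambda|v|_*|w|_*/L\qquad\text{for all }v,w.\tag{11}$$

Both $\hat v_i$ and $K_i$ satisfy (1) with $R=L$, so $\delta'\widehat\Sigma_1\delta\le2\lambda|\delta|_*$. By (10), $|\delta|_*^2/L\le2L|\delta|_2^2+4|\delta|_1$. It follows that

$$\kappa^{-1}|\delta|_2^2\le\delta'\Sigma^*\delta\le C\lambda|\delta|_*+C\lambda L|\delta|_2^2.$$

For small $c$ the last term is absorbed by the left side, and $|\delta|_2^2\le C\lambda|\delta|_*$.

We use this inequality in two ways. First, $|\delta|_*\le C\sqrt d\,|\delta|_2$ gives $|\delta|_2\le C\lambda\sqrt d$ and $\lambda|\delta|_*\le Cd\lambda^2$. Second, $|\delta|_*\le L(|\delta|_2+2)$ gives $|\delta|_2\le C$ and $\lambda|\delta|_*\le CL\lambda$. Thus

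$$|\delta_i|_2^2+\lambda|\delta_i|_*\le C\rho,\qquad|\hat v_i|_2\le C.\tag{12}$$

*Step 3: the correction.* Expanding (2) gives the identity

$$\tilde k_{ij}-k^*_{ij}=-\delta_i'\Sigma^*\delta_j-\hat v_i'(\widehat\Sigma_2-\Sigma^*)\hat v_j.\tag{13}$$

The first term is at most $C\rho$ in absolute value. Note that $\hat s\le\bar s$ and $|\hat v_i|_1\le\sqrt{\hat s}$. In Design F, (5) and (9) bound the second term by $C\sqrt{\hat s\ell/m}\le CL\sqrt{\ell/m}$, as required.

In Design M, decompose $\widehat\Sigma_2=\Sigma^\circ+W+H$. Apply Lemma 2 to the even subsample for every pair $(s,J(s))$ with $s\le\bar s$. By (5), for $v=\hat v_i\pm\hat v_j$,

$$|v'(\Sigma^\circ-\Sigma^*)v|\le C\sqrt{\hat s\ell/J(\hat s)}\le C\hat s^{3/8}\sqrt{\ell/N}.$$

In particular $v'\Sigma^\circ v\le C$. Let $\mathcal G$ be generated by $\mathcal F_1$ and the noise in the odd ticks. Then $v$, $J(\hat s)$ and all the preceding events are $\mathcal G$-measurable. Lemma 3 with $x=C\ell$ gives, with high probability,

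$$|v'(W+H)v|\le CJ(\hat s)^{3/2}\sqrt\ell/m\le C\hat s^{3/8}\sqrt{\ell/N}.$$

By polarization, the second term of (13) is at most $CL^{3/4}\sqrt{\ell/N}$. This proves (a).

Now we prove (b). Under $\mathcal P(d,L,\mu)$,

$$|K_i|_1\le\kappa+|K_i|_2^2/\mu\le2\kappa^2/\mu.$$

Assumption 2 therefore holds with $L'=\min(L,2\kappa^2/\mu)$ and $d'=\min(d,L'/\mu)$, and these values satisfy $1\le L'\le2\kappa\sqrt{d'}$. The condition on $N$ gives $\ell/N\le\varepsilon\mu^2/(L')^{2\alpha}$, where $\varepsilon$ is as small as we wish if $C$ is large. Then

$$(L')^2\ell/N\le4\kappa^4\varepsilon,\qquad(L')^\alpha\sqrt{\ell/N}+d'\ell/N\le(\sqrt\varepsilon+\varepsilon)\mu.$$

Part (a), applied with $(d',L')$, gives $\|\widetilde K-K^*\|_\infty<\mu/2$, which implies (b). ∎

### A.2 Lower bounds

We take $b=0$. The grid with step $1/(2m)$ contains the grid with step $1/m$, so we may assume that $m$ is even. Revealing additional variables to the statistician can only reduce the minimax risk.

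**Lemma 4.** *Suppose that $\Sigma(t)=V$ is constant on $[0,M/m)$, where $M\le m$. There are linear functions $Y_0,\dots,Y_{M-1}$ of the efficient prices, not depending on $V$, that are independent $N(0,V)$, with $Y_0$ proportional to $y(M/m)$. Up to independent pure noise, the data on $[0,M/m]$ together with $y(M/m)$ are equivalent to*

$$X_k=Y_k+\sqrt{\nu_k}\,Z_k,\qquad k=0,\dots,M-1.$$

*Here the $Z_k$ are independent $N(0,I)$ vectors, independent of $\mathcal F_1$. In Design F, $\nu_k=0$. In Design M, $\nu_0=0$ and $\nu_k\ge k^2/m$. In both designs, $\sum_k(1+\nu_k)^{-2}\le2N$.*

*Proof.* Let $Y_0=\sqrt{m/M}\,y(M/m)$. The bridge $y(p/m)-(p/M)y(M/m)$, $1\le p<M$, is independent of $Y_0$. Its covariance is $(mA)^{-1}\otimes V$, where $A$ is tridiagonal with $2$ on the diagonal and $-1$ next to it. The eigenvalues of $mA$ are $4m\sin^2(k\pi/(2M))\ge k^2/m$, for $1\le k<M$. Project the bridge on the corresponding orthonormal eigenvectors and multiply by the square roots of the eigenvalues. This gives the representation, with $\nu_k$ equal to the $k$th eigenvalue in Design M. Finally, $\sum_{k\ge0}(1+k^2/m)^{-2}\le1+\pi\sqrt m/4$. ∎

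We use the following bound on the Kullback–Leibler divergence, which holds for symmetric $U$ with $\|U\|_{op}\le1/2$:

$$\mathrm{KL}\big(N(0,I+U)\,\|\,N(0,I)\big)=\tfrac12\big(\operatorname{tr}U-\log\det(I+U)\big)\le\tfrac12\|U\|_F^2.\tag{14}$$

We also use Fano's inequality. If $\mathrm{KL}(Q_g\|Q_0)\le D$ for $g=1,\dots,G$, then every test $\hat g$ satisfies

$$\frac1G\sum_gQ_g(\hat g=g)\le\frac{D+\log2}{\log G}.\tag{15}$$

Let $\epsilon=(1-2\gamma)/8$ and $G=\lceil n^\epsilon\rceil$. Given an integer $1\le s\le n^\gamma$, put $q=\lfloor n/(3Gs)\rfloor$. For large $n$ we can form $G$ disjoint *blocks* of assets, each consisting of two *hubs* and $s$ groups of $q$ assets. Moreover, $s/q\le12n^{-7\epsilon}$.

Within a block, let $S$ be a set containing one asset from each group, and put $v_S=\mathbf 1_S/\sqrt s$. For a vector $w$ supported on the hubs and a scalar $\zeta$, define

$$\Delta_S=wv_S'+v_Sw'+\zeta v_Sv_S',\qquad\text{where }|w|_2\le\theta,\ |\zeta|\le\theta,\ \theta\le1/4.\tag{16}$$

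Then $\|\Delta_S\|_{op}^2\le\|\Delta_S\|_F^2\le3\theta^2<1/4$.

**Lemma 5.** *Let $a_k\in[0,1]$ be finitely many numbers, let $T=\sum_ka_k^2$, and suppose that $3T\theta^2\le\epsilon s\ell$. Then the uniform mixture over $S$ of $\bigotimes_kN(0,I+a_k\Delta_S)$ is within total variation distance $Cn^{-3\epsilon}$ of $\bigotimes_kN(0,I)$.*

*Proof.* Let $S$ and $\tilde S$ be independent and uniform. Gaussian integration shows that the chi-square divergence satisfies

$$1+\chi^2=\mathbb E\prod_k\det(I-a_k^2\Delta_S\Delta_{\tilde S})^{-1/2}.$$

Put $o=v_S'v_{\tilde S}\in[0,1]$. Multiplying out gives

$$\Delta_S\Delta_{\tilde S}=(w,v_S)\,F\,(w,v_{\tilde S})',\qquad F=\begin{pmatrix}o&\zeta o\\\zeta o&|w|_2^2+\zeta^2o\end{pmatrix}.$$

Its nonzero eigenvalues are those of $F\operatorname{diag}(|w|_2^2,o)$, which has trace $o(2|w|_2^2+\zeta^2o)$ and determinant $o^2|w|_2^4\ge0$. Hence

$$\det(I-a_k^2\Delta_S\Delta_{\tilde S})\ge1-3a_k^2\theta^2o.$$

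We have $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, and $|S\cap\tilde S|=s\cdot o$ is binomial with parameters $(s,1/q)$. Therefore

$$1+\chi^2\le\mathbb Ee^{3T\theta^2o}\le(1+n^\epsilon/q)^s\le\exp(12n^{-6\epsilon}).$$

The total variation distance is at most $\sqrt{\chi^2}/2$. ∎

The next lemma is the main step. In one block, the set $S$ is fixed in advance and has a weak true covariance with the hubs during the morning. In each of the other blocks, the volatility process chooses $S$ at midday so that the morning's sampling error imitates such a covariance.

**Lemma 6.** *Let $a=1/20$ and let $s$ be an integer with $1\le s\le\min(L^2,d-1)$. There is $c_0=c_0(\gamma)>0$ such that, whenever*

$$0<\psi\le\min\big(a,\ c_0s^{\alpha/2}\sqrt{\ell/N}\big),$$

*there are laws $P_1,\dots,P_G\in\mathcal P(d,L)$ with the following properties.*

*(i) Under $P_g$, the entry of $K^*$ joining the two hubs equals $a\psi$ in block $g$ and zero in every other block.*

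*(ii) All other nonzero off-diagonal entries of $K^*$ are at least $a/\sqrt s$.*

*(iii) Every test $\hat g$ satisfies $\min_gP_g(\hat g=g)\le1/4$.*

*Proof. The matrices.* Work within one block, with the hubs listed first. For $z\in\{0,\psi\}$, put

$$\beta_z=\binom{a+z}a,\qquad\Omega=\begin{pmatrix}1&-a^2\\-a^2&1\end{pmatrix}^{-1},$$

$$K_{z,S}=\begin{pmatrix}\Omega^{-1}+\beta_z\beta_z'&\beta_zv_S'\\v_S\beta_z'&I\end{pmatrix},\qquad\Sigma_{z,S}=K_{z,S}^{-1}=\begin{pmatrix}\Omega&-\Omega\beta_zv_S'\\-v_S\beta_z'\Omega&I+(\beta_z'\Omega\beta_z)v_Sv_S'\end{pmatrix}.$$

The entry of $K_{z,S}$ joining the hubs is $az$, and its other nonzero off-diagonal entries are at least $a/\sqrt s$. Its degree is at most $s+1\le d$. Its absolute row sums are at most $1+5a^2+3a\sqrt s\le L$.

Since $|\beta_z|_2\le\sqrt5a$, we have $\|K_{z,S}-I\|_{op}\le6a^2+\sqrt5a<0.13$. Thus $\Sigma_{z,S}$ and $2\Sigma_{0,S}-I$ have their spectra in $[1/2,2]$. The matrix $\Delta_S=2(\Sigma_{\psi,S}-\Sigma_{0,S})$ has the form (16), with

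$$w=-2\psi\Omega e_1,\qquad\zeta=2\psi e_1'\Omega(\beta_\psi+\beta_0),\qquad\theta=3\psi.$$

*The price processes.* Use the variables of Lemma 4 with $M=m/2$. Let $J=M$ in Design F and $J=\min(M,J(s))$ in Design M. In both cases $J\le2Ns^{1-\alpha}$. We define two laws for a block.

* *Genuine law.* Draw $S$ uniformly at time $0$, and let $\Sigma(t)=I+\Delta_S$ for $t<1/2$.
* *Decoy law.* Let $\Sigma(t)=I$ for $t<1/2$. At time $1/2$, draw $S$ with probability proportional to
$$\prod_{k<J}\frac{dN(0,I+\Delta_S)}{dN(0,I)}(Y_k).$$

Under both laws, let $\Sigma(t)=2\Sigma_{0,S}-I$ for $t\ge1/2$, and let $\Theta=\Sigma^{1/2}$. The draws use auxiliary $\mathcal F_0$-measurable uniform variables. By continuity of the prices, $S$ is $\mathcal F_{1/2-}$-measurable, so $\Theta$ is predictable and càdlàg. The draws do not involve the noise.

The integrated covariance is $\Sigma_{\psi,S}$ under the genuine law and $\Sigma_{0,S}$ under the decoy law. Under $P_g$, let the blocks be independent, with block $g$ genuine and all others decoys. Let the remaining assets be independent standard Brownian motions. Then $P_g\in\mathcal P(d,L)$, and (i) and (ii) hold.

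*Testing.* Reveal $S$ and $y(1/2)$ in every block. Given $(X,S)$, where $X=(X_k)_k$, the remaining data have the same conditional distribution under both laws. It is therefore enough to study the distribution of $(X,S)$.

Introduce an auxiliary law $Q$ under which $S$ is uniform and, given $S$, the $Y_k$ are independent, with distribution $N(0,I+\Delta_S)$ for $k<J$ and $N(0,I)$ for $k\ge J$. As before, $X_k=Y_k+\sqrt{\nu_k}Z_k$.

By Bayes' formula, the conditional distribution of $S$ given $Y=(Y_k)_k$ is the same under $Q$ and under the decoy law. The total variation distance between the two distributions of $(Y,S)$ thus equals that between the two distributions of $Y$. For small $c_0$,

$$3J\theta^2\le54c_0^2s\ell\le\epsilon s\ell.$$

Lemma 5 with $a_k=\mathbf 1\{k<J\}$ bounds this distance by $Cn^{-3\epsilon}$. The same bound holds for $(X,S)$, which is obtained by adding independent noise.

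Given $S$, the genuine law differs from $Q$ only at the indices $k\ge J$. If $J=M$, the two coincide. Otherwise we are in Design M with $J\ge s^{1/4}\sqrt m$. By (14), the divergence of the genuine distribution of $(X,S)$ from its distribution under $Q$ is then at most

$$\frac32\theta^2\sum_{k\ge J}(1+\nu_k)^{-2}\le C\frac{\psi^2m^2}{J^3}\le Cc_0^2\ell\le\frac18\log G,$$

provided that $c_0$ is small.

Let $Q_0$ assign the law $Q$ to every block, and let $Q_g$ differ from $Q_0$ only in that block $g$ is genuine. Then $\mathrm{KL}(Q_g\|Q_0)\le\frac18\log G$, and the total variation distance between $P_g$ and $Q_g$ on the revealed data is at most $CGn^{-3\epsilon}$. By (15),

$$\frac1G\sum_gP_g(\hat g=g)\le\frac18+\frac{\log2}{\log G}+Cn^{-2\epsilon}\le\frac14$$

for $n\ge n_0(\gamma)$. ∎

**Proof of Theorem 2.** (a) Apply Lemma 6 with $s=\lfloor\min(L^2,d-1)\rfloor\ge L^2/(16\kappa^2)$ and the largest permitted $\psi$. By (i), an estimator with entrywise error below $a\psi/2$ identifies $g$. By (iii), under some $P_g$ the error is at least

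$$a\psi/2\ge c\min\big(1,L^\alpha\sqrt{\ell/N}\big)$$

with probability at least $3/4$. This proves (a) if $N<\ell$.

For $N\ge\ell$, it remains to obtain the term $\rho$. Here we adapt the argument of Ren et al. (2015). Take

$$s=\big\lfloor\min\big(d,\ L\sqrt{N/\ell},\ N/\ell\big)\big\rfloor,\qquad\theta^2=\frac{\epsilon s\ell}{6N}.$$

Then $\theta\le1/4$, $\theta\sqrt s\le L/4$ and $\theta^2\ge c\min(\rho,1)$. Let asset $1$ be a hub. Compare the constant covariance $I$ with the constant covariance $I+\theta(e_1v_S'+v_Se_1')$, where $S$ is drawn uniformly at time $0$. The inverse of the latter is

$$I+\frac{\theta^2(e_1e_1'+v_Sv_S')-\theta(e_1v_S'+v_Se_1')}{1-\theta^2}.$$

It has degree $s\le d$ and absolute row sums at most $\max\{\frac{16}{15}(1+L/4),2\}\le L$. So both laws belong to $\mathcal P_0(d,L)$, and their values of $k^*_{11}$ differ by at least $\theta^2$.

Apply Lemma 4 with $M=m$, and divide $X_k$ by $\sqrt{1+\nu_k}$. Lemma 5 then applies with $a_k=(1+\nu_k)^{-1}$ and $T\le2N$. The two distributions of the data are within total variation distance $Cn^{-3\epsilon}\le1/3$. Under one of them, the error is at least $\theta^2/2$ with probability at least $1/3$. The larger of the two lower bounds is at least $c\min(r,1)$.

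(b) Take $\psi=\mu/a\le a$ and $s=\lfloor\min(L^2,d-1,a^2/\mu^2)\rfloor$, so that $s\ge1$ and $s\ge c'L_\mu^2$ for some $c'=c'(\kappa)>0$. For small $c$, the condition on $N$ implies $\psi\le c_0s^{\alpha/2}\sqrt{\ell/N}$. By (i) and (ii), the laws of Lemma 6 belong to $\mathcal P(d,L,\mu)$, and $\mathcal E$ determines $g$. The claim follows from (iii). ∎

### A.3 Extensions

**Proof of Theorem 3.** Steps 1 and 2 of the proof of Theorem 1 are unchanged. In (13), write

$$\hat v_i'E\hat v_j=K_i'EK_j+\delta_i'EK_j+\hat v_i'E\delta_j.$$

By (11) and (12), the last two terms are at most $C\rho$ in absolute value.

For the first term, take $v=K_i\pm K_j$. This vector is $\mathcal F_0$-measurable, with $|v|_2\le2\kappa$ and $|v|_1\le2L$. In the notation of Lemma 2, we can apply Lemma 1 directly with $x=C\ell$. Together with (6), it gives

$$\Big|\sum_k(v'M_k)^2-v'\Sigma^*v\Big|\le C\sqrt{\ell/N}$$

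with high probability. By (7), $\sum_k(v'D_k)^2\le CL^2/N\le C\rho$. The $D_k$ are now $\mathcal F_0$-measurable, so $\sum_k(v'D_k)(v'M_k)$ is a stochastic integral with quadratic variation at most $CL^2/N^2$. With high probability its absolute value is at most $CL\sqrt\ell/N\le C\sqrt{\ell/N}$.

In particular $v'\Sigma^\circ v\le C$, and Lemma 3 gives $|v'(W+H)v|\le C\sqrt{\ell/N}$. Polarization proves the upper bound.

For the lower bound, the term $\min(\rho,1)$ was obtained within $\mathcal P_0(d,L)$ in the proof of Theorem 2, when $N\ge\ell$. It remains to obtain $\min(1,\sqrt{\ell/N})$ for all $N$. Consider the constant covariances

$$I+\theta(e_{2g-1}e_{2g}'+e_{2g}e_{2g-1}'),\qquad1\le g\le\lfloor n/2\rfloor,\qquad\theta=c\min\big(1,\sqrt{\ell/N}\big).$$

For small $c$ they define laws in $\mathcal P_0(d,L)$, and their inverses are at least $\theta$ apart in $\|\cdot\|_\infty$. By Lemma 4 and (14), each distribution of the data has divergence at most $2N\theta^2\le2c^2\ell$ from the one with covariance $I$. Inequality (15) completes the proof. ∎

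**Proof of Theorem 4.** For $s=1$, the proof of Lemma 2 uses the spectral bound only on $2\times2$ principal submatrices of $\Sigma(t)$. These have operator norm at most $2\kappa$. Lemma 3 uses only the diagonal of $\Sigma(t)$. Hence (9) holds for $s=1$, and $\|E\|_\infty\le\lambda$ with high probability.

It follows that $K_i$ is feasible with $R=|K_i|_1$, so (10) holds. Moreover,

$$|\Sigma^*\delta_i|_\infty\le|\widehat\Sigma_1\delta_i|_\infty+\|E\|_\infty|\delta_i|_1\le4\lambda L.$$

Thus $|\delta_i|_2^2\le4\kappa\lambda L|\delta_i|_1$, and (10) gives

$$|\delta_i|_2^2\le C\min(dL^2\lambda^2,\ L^2\lambda).$$

This bounds the first term of (13) and shows that $|\hat v_i|_2\le C$. In Design F, the second term is at most $L^2\lambda$.

In Design M, $J(s^2)$ is admissible for all $s\le\bar s$. Apply Lemma 2 with sparsity one to each of these values of $J$. For $v=\hat v_i\pm\hat v_j$, we obtain

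$$|v'(\Sigma^\circ-\Sigma^*)v|\le C\hat s\sqrt{\ell/J(\hat s^2)}\le C\hat s^{3/4}\sqrt{\ell/N},$$

and in particular $v'\Sigma^\circ v\le C$. As in Step 3, Lemma 3 gives

$$|v'(W+H)v|\le CJ(\hat s^2)^{3/2}\sqrt\ell/m\le C\hat s^{3/4}\sqrt{\ell/N}.$$

Since $\hat s\le2L^2$, polarization and (13) finish the proof. ∎
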